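# SPAR: The Sharp Threshold and the Price of Pruning for Identifying Communities in Network Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large networks are often pruned to their $c$-core before communities are estimated, but the theory of community detection describes the unpruned network. Gao, Liu, Pan and Sun (2025), for example, keep 737 of 16,125 authors and restrict three auxiliary bipartite networks to those authors. We ask how much community signal survives this step. Under sparse degree-corrected block models for the primary and bipartite networks, the answer is the top eigenvalue $\rho_c$ of an explicit $2\times2$ matrix. If $\rho_c>1$, a new polynomial-time procedure, Split, Peel Again and Recover (SPAR), achieves weak recovery for any fixed number of communities. If $\rho_c\le1$ and there are two communities, no estimator does. We also prove that, for every law of the degree parameters with finite variance, a core holding a fraction $f$ of the edges retains at least a fraction $1/\{1+\frac12\log(1/f)\}$ of the primary signal. It retains at least one fifth of that fraction of the joint signal. The logarithm cannot be improved.

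## 1. Introduction

Collaboration and citation networks contain many nodes with very few links. A common first step is to delete nodes of degree below $c$ repeatedly and to analyze what remains, the $c$-core (Wang and Rohe, 2016). The step can discard most of the data, and it selects nodes using the same edges from which communities are then inferred.

For sparse block models, the limits of community detection are well understood. Decelle et al. (2011) predicted a transition at the Kesten–Stigum threshold. For two communities this was proved by Mossel, Neeman and Sly (2015, 2018) and Massoulié (2014). Bordenave, Lelarge and Massoulié (2018) and Abbe and Sandon (2018) gave algorithms for more communities. Gulikers, Lelarge and Massoulié (2017, 2018) found the threshold of the degree-corrected block model (DCBM) with bounded degree parameters, and Florescu and Perkins (2016) that of a bipartite block model. Recent work treats multilayer networks with covariates (Gong, Huang and Li, 2026), non-uniform hypergraphs (Fernandez, Stephan and Zhu, 2026) and the Bethe Hessian (Dong and McKenzie, 2026).

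A separate literature describes cores of random graphs. Their size was found by Pittel, Spencer and Wormald (1996), and for inhomogeneous graphs by Riordan (2008). Their local structure was found by Coja-Oghlan et al. (2017). Malvestio, Cardillo and Masuda (2020) studied empirically how communities affect the core decomposition.

Neither line of work says when the communities of a core can be recovered. The detection results above assume that edges are independent given the node attributes, and a core violates this assumption. The question is especially relevant to the BASIC method of Gao et al. (2025). They extract a 4-core, find its signal weak, and strengthen it with bipartite networks restricted to the core. How much signal did the pruning remove, and how much bipartite information makes up for it?

We answer both questions. Let $\alpha$ and $\beta$ be the strengths of the primary and bipartite signals, and let $\theta$ be a degree parameter. Without pruning, the signal-to-noise ratio is $\rho_0=(\alpha+\beta)\mathbb E\theta^2$. After pruning it is

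$$
\rho_c=\lambda_{\max}\begin{pmatrix}\alpha\Phi_2&\sqrt{\alpha\beta}\,\Phi_1\\ \sqrt{\alpha\beta}\,\Phi_1&\beta\Phi_0\end{pmatrix},\tag{1}
$$

where $\Phi_0\le\Phi_1\le\Phi_2\le\mathbb E\theta^2$ are Poisson tail moments defined in (3). Weak recovery is possible in polynomial time when $\rho_c>1$. For two communities it is impossible otherwise. For $c\ge3$ and a core with a fraction $f$ of the primary edges,

$$
\frac{\rho_0}{5\{1+\frac12\log(1/f)\}}\le\rho_c<\rho_0,\tag{2}
$$

and the factor 5 can be dropped when $\beta=0$. By comparison, a uniform sample of nodes with the same number of edges has signal $\sqrt f\rho_0$.

Several ingredients come from earlier work. The reduction to a tree follows the plan of Mossel, Neeman and Sly (2015), although we carry it out by a symmetry argument suited to cores. On the tree we use the information-percolation bound (Evans et al., 2000; Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020) and the martingale of Kesten and Stigum (1966). Validation on held-out edges appears in Hopkins and Steurer (2017), and semidefinite programs are analyzed through union bounds in Guédon and Vershynin (2016). The integration behind (2), and its extremal degree distribution, have close analogues in the study of bootstrap percolation by Bollobás et al. (2014).

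The paper thus makes three contributions. Theoretically, it gives what is, to our knowledge, the first sharp recovery threshold for a core, with or without bipartite assistance. Methodologically, it shows that peeling a second time after edge splitting produces exactly independent validation edges. Practically, it bounds the cost of pruning by quantities that an analyst can count.

Section 2 describes core extraction and the relevant summary statistics. Section 3 presents the model and SPAR. Section 4 applies the results to the published collaboration network, and Section 5 concludes. The theorems are stated in Appendix A and proved in Appendix B.

## 2. Core Extraction and Descriptive Analysis

The $c$-core of a graph is its largest induced subgraph with minimum degree at least $c$. The network of Gao et al. (2025) has 16,125 authors and 22,530 edges. The largest component of its 4-core has 737 authors and 2,453 edges. Their author–paper, author–institution and author–region networks have one row for each of these 737 authors.

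Let $S$ be the node set of the core and $D_i$ the degree of $i$ within it. The statistics that govern recovery are

$$
\hat b_j=\frac{\sum_{i\in S}D_i(D_i-1)\,\mathbb I(D_i\ge c+2-j)}{\sum_{i\in S}D_i},\qquad j=0,1,2.
$$

The reason is that label information travels along paths. A path through a node uses two, one or none of its primary edges, according to how it enters and leaves. If it uses $j$ of them, the node needs only $c-j$ further neighbors to stay in the core. Paths through bipartite networks are therefore the most exposed to pruning. Proposition A.1 shows that $\hat b_j$ estimates $\Phi_j$, multiplied by the mean degree.

## 3. Methodology of SPAR

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $z_+=\max(z,0)$. The map $\mathrm{clip}_L$ truncates each coordinate to $[-L,L]$. Put $\psi_j(z)=\mathbb P\{\mathrm{Poisson}(z)\ge j\}$, so that $\psi_j\equiv1$ for $j\le0$. The size-biased version of a positive variable $\theta$ is $\theta^*$. The ball of radius $R$ consists of the nodes within distance $R$ of its center and the edges with an endpoint at distance less than $R$. "With high probability" (whp) means with probability tending to one as $n\to\infty$, all other parameters being fixed.

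### 3.2. Pruned DCBM and BiDCBM

There are $n$ primary nodes, with i.i.d. weights $\theta_i>0$ and uniform labels $l_i\in\{1,\dots,K\}$. For $q=1,\dots,Q$, layer $q$ has $\lfloor\gamma_qn\rfloor$ auxiliary nodes, with i.i.d. weights $\delta^{(q)}_j>0$ and uniform labels $r_j^{(q)}\in\{1,\dots,K\}$. All these variables are independent, and $Q=0$ is allowed. A node's weight and label together form its *mark*. Let

$$\Pi_q(k,k')=1-\lambda_q+K\lambda_q\mathbb I(k=k'),\qquad q=0,\dots,Q.$$

This is the form of block matrix in the simulations of Gao et al. (2025). Given the marks, each pair $e$ is an edge independently with probability $\min(w_e,1)$. In the primary network $\mathbf A$ and in the bipartite network $\mathbf B^{(q)}$, respectively,

$$
w_{ij}=\frac{d\,\theta_i\theta_j\Pi_0(l_i,l_j)}n,\qquad w_{ij}=\frac{\theta_i\delta_j^{(q)}\Pi_q(l_i,r_j^{(q)})}n .
$$

Fix an integer $c\ge0$ and let $S$ be the $c$-core of $\mathbf A$. We observe only the graph $\mathcal H$ on $S$ and the auxiliary nodes. It consists of the primary edges within $S$ and the bipartite edges incident to $S$. The layer of each node is observed, but no mark is.

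Let $x$ be the largest solution in $[0,1]$ of $x=\mathbb E[\theta\,\psi_{c-1}(d\theta x)]$. Define

$$
\Phi_j=\mathbb E[\theta^2\psi_{c-j}(d\theta x)],\qquad \alpha=d\lambda_0^2,\qquad \beta=\sum_{q=1}^Q\gamma_q\lambda_q^4\,\mathbb E(\delta^{(q)})^2,\tag{3}
$$

and define $\rho_c$ by (1).

**Assumption 1.**

- (i) $\mathbb E\theta=1$, and all weights have finite second moments.
- (ii) $-1/(K-1)<\lambda_q<1$ for all $q$, and $\lambda_0\ne0$.
- (iii) $x>0$, and $x$ is continuous as a function of $d$ at the given value.

The condition $x>0$ says that the core has linear size. Since $x$ is nondecreasing in $d$, continuity excludes at most countably many values of $d$.

Choose $\phi=(\phi_1,\dots,\phi_{K-1})$ so that $1,\phi_1,\dots,\phi_{K-1}$ are orthonormal under the uniform law on labels. The overlap of an estimate $\hat\sigma\in\{\pm1\}^S$ is

$$\mathrm{ov}(\hat\sigma)=\Big\|\frac1n\sum_{i\in S}\hat\sigma_i\phi(l_i)\Big\|.$$

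*Weak recovery* means that the overlap exceeds a positive constant whp. For $K=2$, this is beating random guessing. In general, it means that $\hat\sigma$ splits some two communities in different proportions, as in Abbe and Sandon (2018).

### 3.3. SPAR: Split, Peel Again and Recover

Edges held out from a core are not independent of the remaining data, because they helped to select its nodes. We therefore peel again after removing them. The smaller core $S'$ is then a function of the training edges alone, and every held-out edge inside $S'$ has been observed.

The training graph $\mathcal H'$ is summarized by a matrix of path weights. A *step* between primary nodes has one of two types:

- Type 1 is a primary edge, with weight $\lambda_0$.
- Type 0 is a two-edge path through a node of layer $q$, with weight $\lambda_q^2$.

In a rooted tree, the *offspring* of a primary node are the primary nodes one step further from the root. Each inherits the type of that step. A node is *crowded* if it has more than $\Delta$ offspring.

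Suppose the ball of radius $2\ell$ around $i\in S'$ in $\mathcal H'$ is a tree, and $j$ is reached from $i$ in $\ell$ steps, none of which starts at a crowded node. Set

$$
\mathbf T(i,j)=\rho_*^{-\ell}\,\Lambda(i,j)\,v_a,\tag{4}
$$

where $\Lambda(i,j)$ is the product of the step weights and $a$ is the type of $j$. All other entries of $\mathbf T\in\mathbb R^{S'\times n}$ are zero. The constants $\rho_*,v_0,v_1$, and those in Algorithm 1, depend only on the model parameters and are chosen in Appendix B.

**Algorithm 1. The SPAR procedure**

**Input:** the graph $\mathcal H$ and constants $\epsilon,\Delta,\ell,C_1,L_0,L,\zeta$.

**Step 1.** Hold out each primary edge independently with probability $\epsilon$.

**Step 2.** Let $S'$ be the $c$-core of the remaining primary edges. Let $\mathcal H'$ consist of those edges within $S'$ and the bipartite edges incident to $S'$. Compute $\mathbf T$.

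**Step 3.** Among the held-out edges within $S'$, keep those that share no endpoint with another. Let $\mathbf Y$ be their adjacency matrix. Put $h=\mathbf Y\mathbf 1$ and $\mathbf W=\mathrm{sgn}(\lambda_0)(\mathbf Y-hh^\top/\|h\|^2)$, with $\mathbf W=0$ if $h=0$.

**Step 4.** With $\mathbf X=\mathbf{TZT}^\top$, find $\hat{\mathbf Z}$ maximizing $\mathrm{tr}(\mathbf{WX})$, to within $\zeta n$, subject to

$$\mathbf Z\succeq0,\quad \mathrm{tr}\,\mathbf Z\le C_1n,\quad \mathrm{tr}\,\mathbf X\le C_1n,\quad \sum_i(\mathbf X(i,i)-L_0^2)_+\le\zeta^2n.$$

**Step 5.** Draw $s\sim N(0,\hat{\mathbf Z})$ and put $u=\mathrm{clip}_L(\mathbf Ts)\,\mathbb I(\|s\|\le L\sqrt n)$. Repeat $n$ times and keep the $u$ with the largest $u^\top\mathbf Wu$.

**Output:** independent signs $\hat\sigma_i$ with mean $h_iu_i/L$ for $i\in S'$ and mean zero for $i\in S\setminus S'$.

Step 4 is a bounded semidefinite program, and the whole procedure runs in polynomial time.

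## 4. Analysis of the Collaboration Network Core

### 4.1. Signal Retained by the 4-core

The published counts give $f\approx2453/22530\approx0.109$. By Cauchy–Schwarz, they also give $\hat b_2\ge2\cdot2453/737-1\approx5.66$. Substituting into (6) below, the core retains at least

$$5.66/\{5.66+\log(1/0.109)\}\approx72\%$$

of the primary signal, with 4.6% of the authors. A uniform sample of 737 authors would retain 4.6% of the signal. These figures are only an illustration under the model. Real coauthorship networks contain many triangles, and the counts refer to the largest component of the core.

### 4.2. Contribution of the Bipartite Networks

The primary signal alone is scaled by $\Phi_2$, and the bipartite signal alone by $\Phi_0$. For $c=2$ we have $\Phi_2=\mathbb E\theta^2$, so only the bipartite networks lose strength. For $\theta\equiv1$ and $c=4$, just above the point $d\approx5.15$ where the core appears,

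$$(\Phi_2,\Phi_1,\Phi_0)\approx(0.85,\ 0.66,\ 0.44).$$

When $\alpha\Phi_2<1$, the condition $\rho_c>1$ is equivalent to

$$
\beta>\frac{1-\alpha\Phi_2}{\Phi_0+\alpha(\Phi_1^2-\Phi_0\Phi_2)} .
$$

For two communities, this is exactly the bipartite strength needed to rescue the core. The two signals add in the unpruned network, but generally not in the core. For $\alpha\beta>0$, the joint signal exceeds $\alpha\Phi_2+\beta\Phi_0$ exactly when $\Phi_1^2>\Phi_0\Phi_2$, as it does in the example above.

## 5. Conclusion

### 5.1. Significance Statement

Core extraction moves the detection threshold by an explicit amount. The loss is at most logarithmic in the reduction of the edge count, which supports pruning as a way to shrink a network. However, no fixed margin above the original threshold guarantees that the core remains informative. The loss also falls more heavily on bipartite information than on primary information.

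### 5.2. Limitation and Future Work

The impossibility result is for $K=2$. For larger $K$ we prove only that $\rho_c>1$ suffices. Even without pruning, this condition is not necessary for large $K$ (Abbe and Sandon, 2018). The model has symmetric block matrices and conditionally independent layers, so it excludes a primary network built from the author–paper network. SPAR uses the model parameters for tuning. We have not optimized its accuracy or studied its finite-sample behavior.

## Appendix A: Theoretical Guarantees

Assumption 1 is in force throughout. Put $b=d\,\mathbb E\theta^2$, $b_j=d\Phi_j$ and $f=x^2$.

**Proposition A.1.** *The fraction of primary edges that lie in the core converges in probability to $f$. For $j=0,1,2$, $\hat b_j\to b_j$ in probability.*

**Theorem A.1 (Threshold).**

*(a) If $\rho_c>1$, then SPAR with suitable constants achieves weak recovery from $\mathcal H$.*

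*(b) If $K=2$ and $\rho_c\le1$, then $\mathrm{ov}(\hat\sigma)\to0$ in probability for every estimator based on $\mathcal H$.*

*(c) If $\rho_0>1$, then the labels on $S$ can be weakly recovered in polynomial time from the unpruned networks.*

For $K=2$, parts (b) and (c) concern the same nodes. When $\rho_c\le1<\rho_0$, their communities can be found before pruning and cannot be found after it.

**Theorem A.2 (Price of pruning).** *Let $c\ge3$.*

*(a) We have*

$$
0<b-b_2\le\frac{c-2}2\log\frac1f,\qquad b_2\ge c-\frac1{c-1},\qquad b_0\ge\frac{b_2}5.\tag{5}
$$

*Consequently (2) holds, and when $\beta=0$,*

$$
\frac{\rho_c}{\rho_0}\ge\frac{b_2}{b_2+\frac{c-2}2\log(1/f)}\ge\frac1{1+\frac12\log(1/f)}.\tag{6}
$$

*(b) For all but countably many $\mu\in(1/2,1)$, there is a sequence of models, each with bounded weights, along which*

$$f\to0,\qquad b_2=O(1),\qquad b=\mu\,\frac{c-2}2\log\frac1f+O(1).$$

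Thus the constant $(c-2)/2$ in (5) and the order of the logarithm in (2) are optimal. Taking $K=2$, $Q=0$ and $\lambda_0^2=1/b_2$ in (b) gives models with $\rho_0\to\infty$ in which weak recovery from the core is impossible.

## Appendix B: Proofs

### B.1. The Local Limit

Consider the following random tree. Its root $o$ is primary, with weight distributed as $\theta$.

- A primary node of weight $\theta$ has $\mathrm{Poisson}(d\theta)$ primary children and $\mathrm{Poisson}(\gamma_q\theta\,\mathbb E\delta^{(q)})$ children in layer $q$.
- An auxiliary node of weight $\delta$ has $\mathrm{Poisson}(\delta)$ primary children.
- All non-root weights are independent and size-biased.

The root label is uniform. Labels then pass along each edge of network $q$ with transition matrix $\Pi_q/K$, independently of the weighted tree. This matrix multiplies each $\phi_k$ by $\lambda_q$. Let $\mathbb S$ be the $c$-core of the primary edges of the tree.

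We use two published results.

**Local convergence** (Bollobás, Janson and Riordan, 2007; van der Hofstad, 2024, Chapter 3). Let $F$ be a bounded function of a marked ball of fixed radius, continuous in the weights. In the union of the unpruned networks, the average of $F$ over primary centers converges in probability to $\mathbb EF(o)$.

**Size of the core** (Riordan, 2008, Section 3, specialized to $\mathbf A$). If $c\ge2$ and $\mathbb P(o\in\mathbb S)$ is continuous in $d$ at the given value, then $|S|/n\to\mathbb P(o\in\mathbb S)$ in probability.

Say that a primary child *supports* its primary parent if it is the root of an infinite $(c-1)$-ary tree of primary edges. The probability of support is the limit of the iterates of $y\mapsto\mathbb E\psi_{c-1}(d\theta^*y)$ started at 1, which is $x$. A node of weight $\theta$ therefore has $N\sim\mathrm{Poisson}(d\theta x)$ supporting children.

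The root, or a child of an auxiliary node, belongs to $\mathbb S$ exactly when $N\ge c$. A primary child of a node in $\mathbb S$ belongs to $\mathbb S$ exactly when $N\ge c-1$. In particular, $\mathbb P(o\in\mathbb S)=\mathbb E\psi_c(d\theta x)$, so Assumption 1(iii) gives the required continuity.

**Lemma B.1.** *Local convergence remains valid when $F$ also depends on which nodes of the ball belong to $S$, with $S$ replaced by $\mathbb S$ in the limit.*

*Proof.* For $c\le1$, membership is a local property. Otherwise, let $S_t\supseteq S$ be the survivors of $t$ parallel rounds of peeling. Membership in $S_t$ is determined by the ball of radius $t$, and the corresponding sets in the tree decrease to $\mathbb S$. By the two cited results, $|S_t\setminus S|/n$ converges in probability to a number that tends to zero with $t$.

Let $R$ be the radius on which $F$ depends. Among the nodes whose ball of radius $2R$ has at most $m$ nodes, at most $m|S_t\setminus S|$ are within distance $R$ of $S_t\setminus S$. Ball sizes are tight by local convergence. Apply local convergence with $S_t$ in place of $S$, then let $t\to\infty$ and $m\to\infty$. ∎

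Tightness also shows that only $o_P(n^2)$ pairs of primary nodes are within any fixed distance, and that the maximum degree in $\mathbf A$ is $o_P(n)$. Finite second moments give $\max_ew_e=o_P(1)$.

*Proof of Proposition A.1.* Given $\theta_i$, the degree of $i$ in $\mathbf A$ is dominated by a binomial variable with mean at most $d\theta_i$. Its second moment is thus at most $d+d^2\mathbb E\theta^2$, which is the second moment of its distributional limit. Squared degrees are therefore uniformly integrable, and Lemma B.1 applies to the sums in question. The limit of $D_i\mathbb I(i\in S)$ is $N\mathbb I(N\ge c)$, and

$$\mathbb E[N;N\ge c]=dx^2,\qquad \mathbb E[N(N-1);N\ge c+2-j]=d^2x^2\Phi_j.$$

Taking ratios proves both claims. ∎

On $\{o\in\mathbb S\}$, delete the primary nodes outside $\mathbb S$, and call the component of $o$ the *observed tree*. Put $p_a=\mathbb E[\theta\psi_{c-a}(d\theta x)]$ for $a=0,1$, so that $p_1=x$.

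By Poisson thinning, the non-root primary nodes of the observed tree form a two-type Galton–Watson process. For a node of type $a$, the weight and the number $N$ have the law of $(\theta^*,\mathrm{Poisson}(d\theta^*x))$ conditioned on $N\ge c-a$. Its offspring of type 1 are its $N$ supporting children. Each of its grandchildren through an auxiliary node is retained independently with probability $p_0$.

Let $\mathbf M(a,a')$ be the expected sum of the squared step weights over the type-$a'$ offspring of a type-$a$ node. The description above gives

$$
\begin{aligned}
\mathbf M(a,1)&=\lambda_0^2\,\mathbb E[N\mid a]=\alpha\Phi_{a+1}\,p_1/p_a,\\
\mathbf M(a,0)&=\beta p_0\,\mathbb E[\text{weight}\mid a]=\beta\Phi_a\,p_0/p_a .
\end{aligned}\tag{7}
$$

This matrix has the trace and determinant of the matrix in (1), so its spectral radius is $\rho_c$. Its type-1 column is positive, and its type-0 column is positive or zero. In both cases $\rho_c$ has a positive right eigenvector.

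### B.2. Proof of Theorem A.1(b)

Write $\sigma_i=\phi_1(l_i)\in\{\pm1\}$.

**Step 1: the likelihood.** Replace each edge probability by $w_e/(1+w_e)$, as in Janson (2010). For $w_e\le1/2$, the $\chi^2$ divergence between the two Bernoulli laws is at most $2w_e^3$. Also $\sum_ew_e^3\le\max_ew_e\sum_ew_e^2=o_P(1)$. The replacement therefore changes the joint law by $o(1)$ in total variation, and we work in the new model.

A set $S$ is the core exactly when two conditions hold:

1. The graph $\mathbf A$ restricted to $S$ has minimum degree at least $c$.
2. There is no nonempty $U\subseteq S^c$ all of whose nodes have at least $c$ primary neighbors in $U\cup S$.

The second condition involves only pairs with an endpoint outside $S$. Its probability given the marks is unchanged by permuting the marks within $S$. Hence the likelihood of $\mathcal H$ has the form

$$
\Psi(\text{marks})\prod_{v}(\text{weight of }v)^{\deg_{\mathcal H}v}\prod_{e\in\mathcal H}\Pi_{q(e)}(\text{labels of the endpoints of }e).\tag{8}
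$$

Here $q(e)$ is the network containing $e$. The factor $\Psi$ absorbs the second condition and the terms $(1+w_e)^{-1}$ over all observable pairs. It is invariant under permutations of marks within $S$ and within each layer.

**Step 2: exchanging two neighborhoods.** Fix $R\ge1$. The *profile* $\tau_i$ of $i\in S$ is the isomorphism class of its radius-$R$ ball in $\mathcal H$, recording the layer of every node and the labels at distance exactly $R$. Let $i,j,k\in S$ be at mutual distances greater than $2R$. For every tree profile $\tau$, we claim that

$$
\mathbb E[\sigma_k\sigma_i\mathbb I(\tau_i=\tau_j=\tau)\mid\mathcal H]=\mathbb E[\sigma_k\sigma_j\mathbb I(\tau_i=\tau_j=\tau)\mid\mathcal H].\tag{9}
$$

Condition also on all marks outside the interiors of the two balls, where the interior consists of the nodes at distance less than $R$. This determines the indicator and $\sigma_k$. If the indicator is one, choose an isomorphism of the profiles and exchange the marks of corresponding interior nodes. Corresponding interior nodes have equal degrees, and corresponding boundary nodes have equal labels. The exchange therefore preserves both the prior and (8). It swaps $\sigma_i$ and $\sigma_j$, which proves (9).

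Define

$$O=\frac1n\sum_{k\in S}\hat\sigma_k\sigma_k,\qquad O_\tau=\frac1n\sum_{i:\tau_i=\tau}\hat\sigma_i\sigma_i,$$

$$\pi(\tau)=\mathbb P(o\in\mathbb S,\tau_o=\tau),\qquad m(\tau)=\mathbb E[\sigma_o\mid o\in\mathbb S,\tau_o=\tau].$$

Multiply (9) by $\hat\sigma_k\hat\sigma_i/n^3$, sum over triples and take expectations. The excluded triples contribute $o(1)$. By Lemma B.1, the averages over $j$ of $\mathbb I(\tau_j=\tau)$ and $\sigma_j\mathbb I(\tau_j=\tau)$ converge to $\pi(\tau)$ and $\pi(\tau)m(\tau)$. Hence

$$\pi(\tau)\,|\mathbb E[OO_\tau]|\le\pi(\tau)^2|m(\tau)|+o(1).$$

Finitely many tree profiles account for all but an arbitrarily small fraction of the nodes. Dividing by $\pi(\tau)$ and summing gives

$$
\limsup_n\mathbb EO^2\le\mathbb E[\,|m(\tau_o)|;\,o\in\mathbb S].\tag{10}
$$

**Step 3: the tree.** We recall the percolation argument. Fix the shape of the observed tree. For a node $v$, let $I_v$ be the mean square of the posterior mean of $\sigma_v$, given the labels at depth $R$ in its subtree. Passing up an edge $e$ multiplies a posterior mean by $\lambda_{q(e)}$.

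Two conditionally independent symmetric observations with posterior means $m_1,m_2$ combine to give $m=(m_1+m_2)/(1+m_1m_2)$. Their joint law has density $1+m_1m_2$ with respect to the product of their marginal laws. Writing $\mathbb E_\otimes$ for the product law and using the symmetry $m_1\mapsto-m_1$,

$$
\begin{aligned}
1-\mathbb Em^2&=\mathbb E_\otimes\frac{(1-m_1^2)(1-m_2^2)}{1+m_1m_2}=\mathbb E_\otimes\frac{(1-m_1^2)(1-m_2^2)}{1-m_1^2m_2^2}\\
&\ge(1-\mathbb Em_1^2)(1-\mathbb Em_2^2).
\end{aligned}
$$

Thus $1-I_v\ge\prod_{v'}(1-\lambda_{q(vv')}^2I_{v'})$, where the product is over the children of $v$. By induction, $I_o$ is at most the probability that $o$ is connected to depth $R$ when each edge $e$ is kept with probability $\lambda_{q(e)}^2$.

The non-root primary nodes of this percolation cluster form a two-type branching process with mean matrix $\mathbf M$. When $\rho_c\le1$, its generation sizes weighted by the positive eigenvector form a nonnegative supermartingale, so they are almost surely bounded. Each individual is childless with probability bounded away from zero, so the process dies out. The right side of (10) therefore tends to zero as $R\to\infty$. Since $\mathrm{ov}(\hat\sigma)=|O|$, the proof is complete. ∎

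### B.3. Proof of Theorem A.1(a) and (c)

Choose $\epsilon>0$ so that $d'=(1-\epsilon)d$ satisfies Assumption 1(iii) and still gives $\rho_c>1$. This is possible because $x$, and hence $\rho_c$, is continuous at $d$. Primes denote quantities evaluated at $d'$.

Extend the random splitting to the unobserved edges of $\mathbf A$, and let $\mathbf A'$ be the graph of all primary edges not held out. Its core is contained in $S$, so it equals the set $S'$ computed by SPAR. On the event $\max_ew_e\le1$, which holds whp, $\mathbf A'$ follows the model with parameter $d'$.

Let $\mathcal F$ be generated by the marks, $\mathbf A'$ and the bipartite networks. Then $S'$ and $\mathbf T$ are $\mathcal F$-measurable. Given $\mathcal F$, the held-out edges within $S'$ are independent, with probabilities

$$\xi_{ij}=\frac{\epsilon w_{ij}\,\mathbb I(\mathbf A'(i,j)=0)}{1-(1-\epsilon)w_{ij}}.$$

Define the bounded function $\omega(\theta)=\sqrt{\epsilon d}\,\theta\exp(-\epsilon dp_0'\theta)$, and put $\omega_i=\omega(\theta_i)$. For $u\in\mathbb R^{S'}$, let

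$$
\mathcal L_0(u)=\frac1n\sum_i\omega_iu_i,\qquad \mathcal L(u)=\frac1n\sum_i\omega_iu_i\phi(l_i),\qquad \Gamma(u)=\frac1n\sum_ih_iu_i\phi(l_i).
$$

By Lemma B.1, $\mathcal L(\mathbf 1)\to0$ and $\mathcal L_0(\mathbf 1)\to\bar\omega$ for a constant $\bar\omega>0$. Since $\mathbf Y$ is the adjacency matrix of a matching and $\mathbf Yh=h$, we have $\|\mathbf W\|_{op}\le1$.

**Lemma B.2 (Validation).** *For all $L\ge1$ and $\zeta>0$ there is $\kappa>0$ with the following property. Suppose $\mathbf T$ is $\mathcal F$-measurable and $\|\mathbf T\|_F^2\le\kappa n$ whp. Then whp every $u$ in $\mathcal U=\{\mathrm{clip}_L(\mathbf Ts):\|s\|\le L\sqrt n\}$ satisfies*

$$
\Big|\frac{u^\top\mathbf Wu}n-|\lambda_0|\,\|\mathcal L(u)\|^2\Big|\le\zeta,\qquad \|\Gamma(u)-\bar\omega\mathcal L(u)\|\le\zeta.\tag{11}
$$

*Proof.* We first compute

$$\bar{\mathbf Y}(i,j)=\mathbb E[\mathbf Y(i,j)\mid\mathcal F]=\xi_{ij}\prod_{k\in S'\setminus\{i,j\}}(1-\xi_{ik})(1-\xi_{jk}).$$

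By Lemma B.1 and integrability of $\theta$, $n^{-1}\sum_{k\in S'}\theta_k\Pi_0(l,l_k)\to p_0'$ for each label $l$. The nodes $i$, $j$ and the $\mathbf A'$-neighbors of $i$ number $o_P(n)$, uniformly in $i,j$. By Cauchy–Schwarz, their total weight is $o_P(n)$. Hence, uniformly in $i,j$,

$$\prod_{k\in S'\setminus\{i,j\}}(1-\xi_{ik})=\exp\{-\epsilon d\theta_i(p_0'+o_P(1))\}=e^{-\epsilon dp_0'\theta_i}+o_P(1).$$

Put $\boldsymbol\Omega(i,j)=\omega_i\omega_j\Pi_0(l_i,l_j)/n$. For distinct pairs not adjacent in $\mathbf A'$, we obtain $\bar{\mathbf Y}(i,j)=\boldsymbol\Omega(i,j)+o_P(1)w_{ij}$ uniformly. The other $O_P(n)$ entries of $\bar{\mathbf Y}$ vanish, and those of $\boldsymbol\Omega$ are $O(1/n)$. Therefore $\sum_{i,j}|\bar{\mathbf Y}(i,j)-\boldsymbol\Omega(i,j)|=o_P(n)$.

Next take $\mathcal F$-measurable $u,u'$ with entries bounded by $L'=L\sqrt K$. Changing one held-out pair changes at most two edges of the matching, so it changes $u^\top\mathbf Yu'$ by at most $4L'^2$. The edge-exposure martingale thus has increments bounded by $4L'^2$. Its total conditional variance is at most $16L'^4\sum\xi_{ij}$, which is at most a constant times $n$ whp. Freedman's (1975) inequality bounds the conditional probability that $|u^\top(\mathbf Y-\bar{\mathbf Y})u'|>\eta n$ by $2e^{-\kappa_1n}$, with $\kappa_1=\kappa_1(L,\eta)>0$.

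Since $\Pi_0(k,k')=1+\lambda_0\langle\phi(k),\phi(k')\rangle$, outside this exceptional event

$$
\Big|\frac{u^\top\mathbf Yu'}n-\mathcal L_0(u)\mathcal L_0(u')-\lambda_0\langle\mathcal L(u),\mathcal L(u')\rangle\Big|\le\eta+o_P(1).\tag{12}
$$

The $o_P(1)$ term does not depend on $u,u'$. Apply (12) to the pairs $(u,u)$, $(u,\mathbf 1)$, $(\mathbf 1,\mathbf 1)$ and $((u_i\phi_k(l_i))_i,\mathbf 1)$ for $k<K$, noting that $\|h\|^2=\mathbf 1^\top\mathbf Y\mathbf 1$. The terms $\mathcal L_0(u)^2$ cancel in $u^\top\mathbf Wu$. For small $\eta$, this gives (11) with $\zeta/2$ in place of $\zeta$. By a union bound, the conclusion holds whp over any $\mathcal F$-measurable family of at most $e^{\kappa_1n/2}$ vectors in $[-L,L]^{S'}$.

Finally, Sudakov's inequality (Vershynin, 2018, Section 7.4) says that a set of Gaussian width $w$ has an $r$-net of logarithmic size at most $Cw^2/r^2$, with $C$ universal. The set $\{\mathbf Ts:\|s\|\le L\sqrt n\}$ has width at most $L\sqrt n\|\mathbf T\|_F$, and clipping is a contraction. So $\mathcal U$ has an $\eta'\sqrt n$-net of logarithmic size at most $CL^2\kappa n/\eta'^2$.

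On $[-L,L]^{S'}$, every term in (11) is Lipschitz for the norm $\|\cdot\|/\sqrt n$, with a constant independent of $n$. Choose $\eta'$ small, and then $\kappa$ small. ∎

Let $\mathbf M_\Delta$ be the matrix (7) at $d'$, computed after discarding all offspring of crowded nodes. It increases to $\mathbf M'$ as $\Delta\to\infty$. Fix $\Delta\ge c+1$ so large that its type-1 column is positive and its spectral radius $\rho_*$ exceeds one. Let $(v_0,v_1)$ be a positive right eigenvector for $\rho_*$. These are the constants in (4).

**Lemma B.3 (A good candidate).** *Let $s^*=(\phi_1(l_i))_{i\le n}$ and $y^*=\mathbf Ts^*$. There are $\eta_0,C_1>0$ such that for every $\zeta>0$ there is $L_0$ with the following property. For every $\kappa>0$ and all large fixed $\ell$, whp*

$$
\|s^*\|^2,\ \|y^*\|^2\le C_1n,\quad \sum_i(y_i^{*2}-L_0^2)_+\le\zeta^2n,\quad \|\mathcal L(y^*)\|\ge\eta_0,\quad \|\mathbf T\|_F^2\le\kappa n.
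$$

*Proof.* In the observed tree for $d'$, discard the offspring of crowded nodes and let $V_\ell$ be generation $\ell$. The analogue of $y_i^*$ is

$$X_\ell=\rho_*^{-\ell}\sum_{j\in V_\ell}\Lambda(o,j)\,v_{a(j)}\,\phi_1(l_j),$$

where $a(j)$ is the type of $j$. Set $X_\ell=0$ if $o\notin\mathbb S'$.

Along a step, the conditional mean of $\phi_1$ is multiplied by the step weight. The eigenvector equation therefore makes $(X_\ell)_{\ell\ge1}$ a martingale, for the filtration generated by the root weight and the labeled generations. It also gives $\mathbb E\sum_{j\in V_\ell}\Lambda(o,j)^2\le C\rho_*^\ell$.

Given the first $\ell$ generations, the nodes of $V_\ell$ contribute independently to $X_{\ell+1}$. The contribution of $j$ is at most $C\rho_*^{-\ell}|\Lambda(o,j)|$ in absolute value. Hence $\mathbb E(X_{\ell+1}-X_\ell)^2\le C\rho_*^{-\ell}$. The martingale converges in $L^2$, so the variables $X_\ell^2$ are uniformly integrable. Moreover, for every $\ell$,

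$$
\mathbb E[\omega(\theta_o)\phi_1(l_o)X_\ell]=\rho_*^{-1}\,\mathbb E\Big[\omega(\theta_o)\sum_{j\in V_1}\Lambda(o,j)^2v_{a(j)};\ o\in\mathbb S'\Big]>0.\tag{13}
$$

Call this number $2\eta_0$. The expected squared norm of the root's row of $\mathbf T$ is at most $C\rho_*^{-\ell}$.

For fixed $\ell$, both $y_i^*$ and the norm of row $i$ are bounded local functions, so Lemma B.1 transfers these estimates to the graph. Take $C_1>\max(K,\sup_\ell\mathbb EX_\ell^2)$, and choose $L_0$ by uniform integrability. ∎

*Proof of (a).* We choose the constants in the order $\zeta,L_0,L,\kappa,\ell$. Below, $C$ denotes constants that depend on none of these. Given a small $\zeta$, take $L_0$ from Lemma B.3. With $g$ standard normal, take $L\ge\max(1,L_0,\sqrt{C_1})$ so large that

$$2\,\mathbb E(L_0|g|-L)_+^2+\sqrt3\,C_1^{3/2}/L\le2\zeta^2.$$

Take $\kappa$ from Lemma B.2 and $\ell$ from Lemma B.3. Work on the event where both conclusions hold, and put $\eta_1=|\lambda_0|\eta_0^2$.

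The matrix $s^*s^{*\top}$ is feasible in Step 4. The vector $\mathrm{clip}_L(y^*)$ belongs to $\mathcal U$ and lies within $\zeta\sqrt n$ of $y^*$. By (11) and $\|\mathbf W\|_{op}\le1$, we get $y^{*\top}\mathbf Wy^*\ge(\eta_1-C\zeta)n$. The value attained by $\hat{\mathbf Z}$ satisfies a bound of the same form.

Consider one draw in Step 5. Put $y=\mathbf Ts$ and $\mathbf X=\mathbf T\hat{\mathbf Z}\mathbf T^\top$, and take expectations over the draw only. Since $\mathbf X(i,i)^{1/2}\le L_0+(\mathbf X(i,i)-L_0^2)_+^{1/2}$,

$$\mathbb E\|y-\mathrm{clip}_L(y)\|^2\le2n\,\mathbb E(L_0|g|-L)_+^2+2\zeta^2n.$$

Also $\mathbb E\|y\|^4\le3(C_1n)^2$ and $\mathbb P(\|s\|>L\sqrt n)\le C_1/L^2$. By Cauchy–Schwarz and the choice of $L$, $\mathbb E\|y-u\|^2\le4\zeta^2n$. Because $\|u\|\le\|y\|$, for small $\zeta$ we have

$$\mathbb E\,u^\top\mathbf Wu\ge\mathrm{tr}(\mathbf{WX})-4\sqrt{C_1}\,\zeta n\ge\eta_1n/2.$$

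As $u^\top\mathbf Wu\le L^2n$, each draw has $u^\top\mathbf Wu\ge\eta_1n/4$ with probability at least $\eta_1/(4L^2)$. The best of the $n$ draws does so whp.

That vector belongs to $\mathcal U$, on which (11) holds uniformly. For small $\zeta$, it follows that $\|\mathcal L(u)\|\ge\eta_0/3$ and $\|\Gamma(u)\|\ge\bar\omega\eta_0/4$. By independence of the output signs,

$$\mathrm{ov}(\hat\sigma)=\|\Gamma(u)\|/L+o_P(1)\ge\bar\omega\eta_0/(4L)-o_P(1).$$

This proves (a). ∎

*Proof of (c).* Choose $d'$ satisfying Assumption 1(iii) with $\rho_0'>1$. Build $\mathbf T$ from the unpruned training networks, using the constants for $c=0$, and keep only its rows in $S'$. The other steps are unchanged. Lemma B.2 applies, and the upper bounds in Lemma B.3 survive the deletion of rows.

It remains to bound $\mathbb E[\omega(\theta_o)\phi_1(l_o)X_\ell;\,o\in\mathbb S']$ from below, uniformly in $\ell$, in place of (13). Given the weighted tree, $\phi_1(l_o)X_\ell$ has mean

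$$\rho_*^{-\ell}\sum_{j\in V_\ell}\Lambda(o,j)^2v_{a(j)},$$

a sum of nonnegative terms. Restrict to the event that the root has exactly $c+1$ children, all primary, of which the first $c$ support it. This event has positive probability and implies $o\in\mathbb S'$. The subtree of the last child is independent of this event and of $\theta_o$, and its terms have total mean $\lambda_0^2v_1/\rho_*$ for every $\ell$. This gives the required bound, and the proof of (a) applies. ∎

### B.4. Proof of Theorem A.2

*Part (a).* Put $D=d\theta^*$ and $g(y)=\mathbb E\psi_{c-1}(Dy)$. Then $b=\mathbb ED$ and $b_j=\mathbb E[D\psi_{c-j}(Dx)]$, so $b_2<b$. Since $x$ is the largest fixed point of $g$ and $g<1$,

$$
g(x)=x,\qquad g(y)\le\min(y,1)\quad\text{for }y\ge x.\tag{14}
$$

Integration by parts and the identity $\psi_{c-1}'(z)/z=\psi_{c-2}'(z)/(c-2)$ give

$$\int_t^\infty\frac{\psi_{c-1}(z)}{z^2}\,dz=\frac{\psi_{c-1}(t)}t+\frac{1-\psi_{c-2}(t)}{c-2}.$$

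Set $t=Dx$, multiply by $D$ and take expectations. This yields the exact identity

$$\int_x^\infty\frac{g(y)}{y^2}\,dy=1+\frac{b-b_2}{c-2}.$$

By (14), the left side is at most $1+\log(1/x)$. As $f=x^2$, the first claim in (5) follows.

For the other claims, let $N\sim\mathrm{Poisson}(Dx)$ and define

$$\pi_k=\mathbb P(N=k)/x,\qquad u_k=\mathbb E[De^{-Dx}(Dx)^k/k!]=(k+1)\pi_{k+1}.$$

Then $\sum_{k\ge c-1}\pi_k=1$ and $b_j=\sum_{k\ge c-j}u_k$. By (14), $u_{c-2}=g'(x)\le1$, so $\pi_{c-1}\le1/(c-1)$. Consequently

$$b_2=\sum_{k\ge c-1}k\pi_k\ge c-\pi_{c-1}\ge c-\frac1{c-1}\ge\frac52.$$

Cauchy–Schwarz gives $u_{c-1}^2\le\frac c{c-1}u_{c-2}u_c\le\frac32b_0$. Hence

$$b_2=u_{c-2}+u_{c-1}+b_0\le1+\sqrt{3b_0/2}+b_0.$$

Since $b_2\ge5/2$, this forces $b_0>1/2$. Dividing by $b_0$ gives $b_2/b_0\le3+\sqrt3<5$, which completes (5).

Entrywise comparison in (1) shows that $(\alpha+\beta)\Phi_0\le\rho_c\le(\alpha+\beta)\Phi_2$. Thus $b_0/b\le\rho_c/\rho_0\le b_2/b$, with equality on the right when $\beta=0$. Together with (5), this proves (2) and (6).

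*Part (b).* Put $r=c-2$, and choose $C_2\ge1$ with $\psi_{c-1}(C_2r/4)\ge1/2$. Let $P$ have the Pareto law $\mathbb P(P>t)=r/t$ for $t\ge r$. For each integer $J>r$, define

$$D=\mu P\,\mathbb I(P\le J)+\mu C_2J\,\mathbb I(P>J).$$

This is the law of $d\theta^*$ for $d=1/\mathbb E(1/D)$ and a bounded weight $\theta$ of mean one. Changing $\mu$ only rescales $d$. Hence, outside a countable set of $\mu$, the continuity condition in Assumption 1(iii) holds for all $J$.

Let $G$ be an independent $\mathrm{Gamma}(c-1,1)$ variable. Then $\psi_{c-1}(z)=\mathbb P(G\le z)$ and $\mathbb E(1/G)=1/r$, so

$$g(y)\le\mathbb P(\mu Py\ge G)+\mathbb P(P>J)\le\mu y+r/J.$$

This gives $x\le r/\{(1-\mu)J\}$. On the other hand,

$$g\Big(\frac r{2J}\Big)\ge\frac rJ\,\psi_{c-1}\Big(\frac{\mu C_2r}2\Big)\ge\frac r{2J},$$

so $x\ge r/(2J)$. Therefore $\frac12\log(1/f)=\log J+O(1)$ as $J\to\infty$.

Direct integration gives $b=\mu r\log J+O(1)$ and $\mathbb ED^2=O(J)$. Since $\psi_{c-2}(z)\le z$, we conclude that $b_2\le x\,\mathbb ED^2=O(1)$. ∎
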